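\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cV{\mathcal{V}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\SSE{\mathrm{SSE}}

\begin{document}

\title{The Price of Computing a Nested Reduced-Rank Regression under a Non-Separable Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested reduced-rank regression (NRRR) for multivariate functional data has a prediction bound that holds on every design, provided that its least squares criterion is minimized globally. We study how much of this survives in polynomial time. Let $\kappa$ be the condition number of the Gram matrix of a full-rank design relative to a given Kronecker product. A spectral algorithm approximates the criterion within the factor $\kappa+2$, and within $\kappa$ when only the number of latent predictors is constrained. We prove that for every fixed $\kappa>1$, with the ranks part of the input, every factor below $\kappa$ is NP-hard, even for a scalar response and a block-diagonal Gram matrix. Thus $\kappa$ is the exact threshold for low-rank approximation under a general weight matrix of condition number $\kappa$. The same holds for best subset selection. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial-time estimator that returns a nested matrix must inflate the known Gaussian prediction bound, at its exponentially small failure probability, by a factor of order $\kappa$. This order is attained. The proofs rest on a multi-scale construction showing that it is NP-hard to detect a binary vector of given weight near a subspace.
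\end{abstract}

\section{Introduction}

When many curves are recorded on each subject, an analyst often wants to know which few combinations of them drive the outcome. In a study of electricity demand, \citet{LMC} found that a single weighted average of seven daily temperature curves served well for predicting a week of demand curves. Their method, nested reduced-rank regression (NRRR), constrains the number of latent predictors, the number of latent responses and the rank of the association between them. Its prediction bound matches that of ordinary reduced-rank regression (RRR) and needs no condition on the design. The bound concerns a global minimizer of a non-convex criterion, whereas the accompanying algorithm only guarantees descent. It is natural to ask whether a better algorithm can close this gap.

The computation of low-rank estimators has a long history. RRR has a closed form on every design \citep{Iz}, and \citet{BSW} derived its design-free prediction bound. Under an orthonormal design, NRRR is a tensor-train approximation problem of order four, which successive singular value decompositions (SVDs) solve within a factor $3$ in squared error \citep{Os}. \citet{MWZ} gave approximation schemes for bounded tensor-train ranks, and \citet{FG} showed that the analogous factor is tight for the standard Tucker algorithms. Other designs lead to weighted low-rank approximation, which an SVD solves when the weight is a Kronecker product; see \citet{MMH}. For entrywise weights, hardness results were obtained by \citet{GG}, \citet{HMRW} and \citet{RSW}. These allow zero or widely varying weights and do not identify a threshold in terms of the condition number. On the statistical side, the closest work is \citet{ZWJ}, who showed under a worst-case complexity assumption that efficient estimators with sparse output must pay for a very small restricted eigenvalue. \citet{BDT} treated sparse regression with unrestricted output under an average-case assumption.

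We measure a full-rank design $X$ by the condition number $\kappa$ of $X\trans X$ relative to a given Kronecker product, with one factor acting on the basis functions and the other on the functional predictors. The value $\kappa=1$ corresponds to the familiar separable covariance model. A simple way to choose the latent predictors is to act as if the design were separable and take one SVD. Standard arguments show that this costs at most a factor $\kappa$ in the criterion, and that the other two constraints add at most $2$.

Our main result is that this shortcut cannot be improved unless $\mathrm{P}=\mathrm{NP}$. For every fixed $\kappa>1$, when the ranks may grow with the input, it is NP-hard to achieve any factor below $\kappa$. The optimal factor is therefore exactly $\kappa$ when only the latent predictors are constrained, and it lies in $[\kappa,\kappa+2]$ in general. We then transfer the result to the correctly specified Gaussian model. Unless $\mathrm{NP}=\mathrm{RP}$, an efficient estimator with nested output can satisfy the bound of \citet{LMC}, with their failure probability, only if the constant grows linearly in $\kappa$. Linear growth is also sufficient. In this sense the parity between NRRR and RRR does not extend to efficient computation.

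Section \ref{sec:model} sets up the problem, and Section \ref{sec:comp} presents the spectral algorithm. The lower bounds are in Section \ref{sec:theory}. Section \ref{sec:select} applies the construction to predictor selection, and Section \ref{sec:disc} lists what we have not settled. All proofs are in the Appendix.

\section{Nested Reduced-Rank Regression}\label{sec:model}

\subsection{Model Formulation}

Expanding $p$ predictor curves in $J_x$ basis functions and $d$ response curves in $J_y$ basis functions gives matrices $X\in\RR^{n\times N}$ and $Y\in\RR^{n\times q}$, where $N=pJ_x$ and $q=dJ_y$. For given ranks $(r_x,r,r_y)$, the nested coefficient matrices form the set
\[
\Omega=\bigl\{(I_{J_x}\otimes V)BA\trans(I_{J_y}\otimes U\trans)\bigr\},
\]
where $V\in\RR^{p\times r_x}$, $U\in\RR^{d\times r_y}$, $B\in\RR^{J_xr_x\times r}$ and $A\in\RR^{J_yr_y\times r}$. We call the structure \emph{predictor-only} if $r_y=d$ and $r=\min(J_xr_x,q)$, so that only $V$ imposes a restriction. A scalar response, with $q=r=r_y=1$, is a special case. There $C$ consists of blocks $c_1,\ldots,c_{J_x}\in\RR^p$, and $C\in\Omega$ exactly when the matrix $(c_1,\ldots,c_{J_x})$ has rank at most $r_x$.

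Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $d_i(\cdot)$ is the $i$th largest singular value, $[\cdot]_r$ is the rank-$r$ truncated SVD, and $[m]=\{1,\ldots,m\}$.

\begin{assumption}[Near separability]\label{as:sep}
Positive definite matrices $S\in\RR^{J_x\times J_x}$ and $T\in\RR^{p\times p}$ are given such that
$\kappa^{-1}S\otimes T\preceq X\trans X\preceq S\otimes T$.
\end{assumption}

Every design of full column rank satisfies Assumption \ref{as:sep} with $S\otimes T$ a multiple of the identity and $\kappa$ the ordinary condition number of $X\trans X$. Our hard designs use this choice. Their Gram matrices are also \emph{block diagonal}, with $J_x$ blocks of size $p\times p$. Scores on different basis functions are then orthogonal, which is the sample version of the partial separability of \citet{ZOP}.

The next assumption is used only for the results on prediction.

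\begin{assumption}[Gaussian model]\label{as:gauss}
$Y=XC_0+E$, where $C_0\in\Omega$ and the entries of $E$ are independent $N(0,\sigma^2)$.
\end{assumption}

\subsection{Estimation}

NRRR minimizes $\SSE(C)=\|Y-XC\|^2$ over $\Omega$. Let $\wt C$ be the ordinary least squares estimator and $F=X\wt C$. Then
\[
\SSE(C)=\|Y-F\|^2+\ell(C),\qquad \ell(C)=\|X(\wt C-C)\|^2 .
\]
For a scalar response, minimizing the lack of fit $\ell$ is low-rank approximation of a $p\times J_x$ matrix under the weight matrix $X\trans X$.

We say that an estimator has the \emph{$(K,\theta)$ guarantee} on a class of full-rank designs if, for every design in the class, all ranks and all $(C_0,\sigma)$ in Assumption \ref{as:gauss},
\begin{equation}\label{eq:guar}
\PP\bigl\{\|X\wh C-XC_0\|^2>K\sigma^2r(N+q)\bigr\}\le\exp\{-\theta^2(N+q)/2\}.
\end{equation}
This is the first bound in Theorem 2 of \citet{LMC}. Both the global minimizer and RRR satisfy it with $K$ depending on $\theta$ alone.

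An \emph{efficient nested estimator} is a randomized polynomial-time algorithm that receives the ranks and rational $X$ and $\sigma$, reads polynomially many binary digits of each entry of $Y$, and returns a rational matrix in $\Omega$. This covers finite-precision blockwise descent with polynomially many iterations and restarts. Our lower bounds are in this Turing model. In the upper bounds we follow the usual convention of counting an exact SVD as a polynomial-time step.

\section{Computation}\label{sec:comp}

Under Assumption \ref{as:sep}, the \emph{spectral estimator} $\wh C_{\rm sp}$ is computed as follows.
\begin{enumerate}
\item Split $Z=(S^{1/2}\otimes T^{1/2})\wt C$ into row blocks $Z_j\in\RR^{p\times q}$. Let $V_1$ hold the leading $r_x$ eigenvectors of $\sum_jZ_jZ_j\trans$, and put $\wh V=T^{-1/2}V_1$. Let $\cP_V$ project onto the column space of $X(I_{J_x}\otimes\wh V)$.
\item Split $F$ into column blocks $F_j\in\RR^{n\times d}$. Let $\wh U$ hold the leading $r_y$ eigenvectors of $\sum_jF_j\trans F_j$, and put $\cP_U=I_{J_y}\otimes\wh U\wh U\trans$.
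\item Define $\wh C_{\rm sp}\in\Omega$ by $X\wh C_{\rm sp}=[\cP_VF\cP_U]_r$.
\end{enumerate}

\begin{theorem}[Spectral approximation]\label{thm:upper}
Under Assumption \ref{as:sep}, $\ell(\wh C_{\rm sp})\le(\kappa+2)\min_{C\in\Omega}\ell(C)$ for every $Y$. For the predictor-only structure the factor is $\kappa$. Both statements also hold with $\SSE$ in place of $\ell$.
\end{theorem}

The proof combines the argument of \citet{Os} with a comparison of norms. Any descent method started at $\wh C_{\rm sp}$ keeps the guarantee. Theorem \ref{thm:upper} serves as the benchmark for what follows.

\section{Theoretical Analysis}\label{sec:theory}

After forming $\wt C$, Step 1 chooses $\wh V$ without using the non-separable part of the design. One might expect to gain by using it, particularly when $\kappa$ is close to one. In the worst case there is no such gain.

\begin{theorem}[Approximation threshold]\label{thm:hard}
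Fix $1\le\alpha<\kappa$. Given rational $X$, $Y$, a rank $r_x$ and a rational $b>0$, it is NP-hard to distinguish
\[
\min_{C\in\Omega}\SSE(C)\le b\qquad\text{from}\qquad\min_{C\in\Omega}\SSE(C)>\alpha b .
\]
This holds for a scalar response and a square design whose Gram matrix is block diagonal with $\kappa^{-1}I\preceq X\trans X\preceq I$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:hard} show that, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time factor for the predictor-only structure is exactly $\kappa$. In particular, the unweighted SVD is a worst-case optimal algorithm for low-rank approximation under weight matrices of condition number at most $\kappa$. The source of the hardness is the following statement.

\begin{theorem}[Binary vectors near a subspace]\label{thm:core}
Fix $\eta\in(0,1)$. Given an integer $1\le k<p$ and a rational orthogonal projection $P\in\RR^{p\times p}$ whose diagonal entries are at most $\eta$, it is NP-hard to distinguish the following cases.
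\begin{itemize}
\item[] {\rm Yes:} some $f\in\{0,1\}^p$ with exactly $k$ ones has $\|f-Pf\|^2\le\eta k$.
\item[] {\rm No:} every $f\in[0,1]^p$ with $\sum_xf_x\le k$ has $\|Pf\|^2\le\eta k$.
\end{itemize}
\end{theorem}

For binary $f$ of weight $k$, the two cases compare $f\trans Pf\ge(1-\eta)k$ with $f\trans Pf\le\eta k$. The corresponding statement for the random-walk matrix of a regular graph is the Small-Set Expansion Hypothesis of \citet{RS}, from which \citet{BLN} derived hardness for a broad family of quadratic maximization problems. Theorem \ref{thm:core} needs no such hypothesis. It does not prove the hypothesis either, because $P$ may have negative entries.

We outline the argument here. Following \citet{GRSW} and \citet{BRS}, we encode the constraints of a smooth label cover problem as a linear subspace. A solution is a vector with one large coordinate at each vertex, while in an unsatisfiable instance the vectors of the subspace are diffuse. The difficulty is that we have only the single budget $k$, which may be spent on a few vertices. There a diffuse vector looks Gaussian, and thresholding it gives a binary vector with constant correlation. Our new step is to encode each vertex at $L$ levels of densities $4^{-1},\ldots,4^{-L}$, with nearly equal energy at each level. A true label has peaks of height about one at every level. A diffuse vector has typical height proportional to $2^{-h}$ at level $h$, so a binary vector can match it on only a small fraction of the levels. To obtain Theorem \ref{thm:hard}, we make the range of $P$ cheap in the design, and use sign patterns to reduce arbitrary loading spaces to vectors in $[0,1]^p$.

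We now turn to prediction under the correctly specified model.

\begin{theorem}[Prediction error]\label{thm:pred}
Fix $\kappa>1$ and $\theta>0$.
\begin{enumerate}
\item[(i)] On designs satisfying Assumption \ref{as:sep}, the spectral estimator applied to $[F]_r$ in place of $Y$ has the $(K,\theta)$ guarantee with $K=8(1+\sqrt{\kappa+2})^2(\sqrt2+\theta)^2$. For a scalar response one may take $K=(1+\sqrt\kappa)^2(1+\theta)^2$.
\item[(ii)] Unless $\mathrm{NP}=\mathrm{RP}$, no efficient nested estimator has the $(K,\theta)$ guarantee with $K<\kappa\theta^2$, even for a scalar response and the designs of Theorem \ref{thm:hard}.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{NP}=\mathrm{RP}$, the best constant for fixed $\theta$ is of order $\kappa$. For a scalar response its square root lies between $\sqrt\kappa\,\theta$ and $(1+\sqrt\kappa)(1+\theta)$, and the ratio of these bounds tends to one as $\kappa$ and $\theta$ grow. RRR escapes the lower bound because it does not produce $r_x$ latent predictors.

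Part (ii) uses growing ranks and the exponentially small failure probability in \eqref{eq:guar}. If $\kappa$ may grow polynomially, a slightly weaker conclusion holds without either feature. The argument is simpler and follows the approach of \citet{ZWJ}.

\begin{proposition}\label{prop:one}
Fix $\epsilon\in(0,1)$ and $a>0$, and let $q=r_x=r=r_y=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient nested estimator satisfies $\|X\wh C-XC_0\|^2\le\kappa^{1-\epsilon}n^a\sigma^2$ with probability at least $1/2$ for all full-rank designs and all $(C_0,\sigma)$ in Assumption \ref{as:gauss}. Here $\kappa$ is the condition number of $X\trans X$.
\end{proposition}

\section{Application to Predictor Selection}\label{sec:select}

\citet{LMC} suggested selecting functional predictors through a row-sparse $V$. With $J_x=q=r_x=1$ this is best subset selection, that is, minimizing $\|Y-Xc\|^2$ over vectors $c$ with at most $s$ nonzero entries. That problem is known to be very hard on unrestricted designs \citep{FKT}. Theorem \ref{thm:core} gives its exact threshold on well-conditioned ones.

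\begin{corollary}\label{cor:subset}
Fix $\kappa>1$, let $s$ be part of the input, and suppose that $X\trans X$ has condition number at most $\kappa$. Keeping the $s$ least squares coefficients of largest magnitude approximates best subset selection within the factor $\kappa$. Every fixed factor below $\kappa$ is NP-hard.
\end{corollary}

\section{Discussion}\label{sec:disc}

Several questions are not settled here. When all three rank constraints are active, we locate the threshold only within $[\kappa,\kappa+2]$. At $\kappa=1$ the additive term concerns the optimality of the tensor-train SVD, a question recorded by \citet[Section 6.1]{Am}. Our hard Gram matrices are block diagonal but not diagonal, so Theorem \ref{thm:hard} does not cover entrywise weights. For fixed $\kappa$, we prove no lower bound at bounded ranks or at a fixed confidence level. Finally, the results concern worst-case designs and do not conflict with the good empirical behavior of blockwise descent. They show that, in general, a prediction bound for its output has to involve the design.

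\section*{Appendix}
\subsection*{A: Proofs of Main Theoretical Results}

\subsubsection*{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Fix $C\in\Omega$ with loadings $V$ and $U$. By orthogonality,
\begin{equation}\label{eq:three}
\ell(\wh C_{\rm sp})=\|F-\cP_VF\|^2+\|\cP_V(F-F\cP_U)\|^2+\sum_{i>r}d_i^2(\cP_VF\cP_U).
\end{equation}
Put $\Gamma_0=S\otimes T$ and $C'=(S^{-1/2}\otimes T^{-1/2}V_1V_1\trans)Z$, so that $\cP_VXC'=XC'$. All row blocks of $\Gamma_0^{1/2}C$ have their columns in the column space of $T^{1/2}V$. Assumption \ref{as:sep} and the Eckart--Young theorem for $(Z_1,\ldots,Z_{J_x})$ give
\[
\|F-\cP_VF\|^2\le\ell(C')\le\|\Gamma_0^{1/2}(\wt C-C')\|^2\le\|\Gamma_0^{1/2}(\wt C-C)\|^2\le\kappa\,\ell(C).
\]
All column blocks of $XC$ have their rows in the column space of $U$. The same theorem, applied to the $F_j$ stacked vertically, bounds the second term of \eqref{eq:three} by $\ell(C)$. The third term is at most $\sum_{i>r}d_i^2(F)\le\ell(C)$, since $XC$ has rank at most $r$. For the predictor-only structure the last two terms vanish. Adding $\|Y-F\|^2$ gives the statements for $\SSE$.
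\end{proof}

\subsubsection*{Smooth Label Cover}

An instance consists of a regular graph $(\cV,\cE)$ and maps $\pi_{e,v}:[R]\to[R']$, one for each edge $e$ and endpoint $v$. A labeling $\varphi:\cV\to[R]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\varphi(u))=\pi_{e,v}(\varphi(v))$. We use the following result of \citet{GRSW}, in the form stated by \citet{BRS}.

\begin{lemma}\label{lem:slc}
For every $\zeta>0$ there is an integer $t$ such that for every $\gamma>0$ there are $R,R'$ for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges (Yes) from those in which every labeling satisfies less than a fraction $\zeta$ of them (No), even when
\begin{enumerate}
\item[(a)] for each $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;
\item[(b)] $|\pi_{e,v}^{-1}(j)|\le t$ for all $e,v,j$;
\item[(c)] for every $\delta>0$, every set of $\delta|\cV|$ vertices contains at least $\delta^2|\cE|/2$ edges.
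\end{enumerate}
\end{lemma}

Let $\cH$ be the space of all $a=(a_v)_{v\in\cV}$, with $a_v\in\RR^R$, such that
\begin{equation}\label{eq:H}
\sum_{i\in\pi_{e,u}^{-1}(j)}a_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}a_v(i)\qquad\text{for all }e=\{u,v\}\in\cE,\ j\in[R'].
\end{equation}
This space and the next decoding argument are taken from the same two papers. We include the proof in the form that we need.

\begin{lemma}\label{lem:decode}
Given $\tau,\omega,\delta>0$, one can choose $\zeta,\gamma$ so that in a No instance every $a\in\cH$ has at most $\delta|\cV|$ vertices with $\|a_v\|_\infty\ge\tau$ and $\|a_v\|\le\omega$.
\end{lemma}

\begin{proof}
Put $\zeta=(\delta^2/4)\{\tau^2/(4\omega^2)\}^2$ and let $t$ be given by Lemma \ref{lem:slc}. Put $s=16t^2\omega^2/\tau^2$ and $\gamma=\delta^2/(4s^2)$. Suppose that the set $\cV_0$ of such vertices has more than $\delta|\cV|$ elements. For $v\in\cV_0$ define
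\[
\mathcal{A}_v=\{i:|a_v(i)|\ge\tau/2\},\qquad\mathcal{A}'_v=\{i:|a_v(i)|\ge\tau/(4t)\}.
\]
Then $1\le|\mathcal{A}_v|\le4\omega^2/\tau^2$ and $|\mathcal{A}'_v|\le s$. By (a), at most $\gamma s^2|\cE|=\delta^2|\cE|/4$ edges $e$ have an endpoint $v\in\cV_0$ at which $\pi_{e,v}$ is not injective on $\mathcal{A}'_v$. By (c), at least $\delta^2|\cE|/4$ other edges lie inside $\cV_0$.

Take one of these, $e=\{u,v\}$. Choose $i$ with $|a_u(i)|\ge\tau$ and let $j=\pi_{e,u}(i)$. Each side of \eqref{eq:H} has at most one term of magnitude at least $\tau/(4t)$, and by (b) its smaller terms total at most $\tau/4$ in magnitude. The left side therefore has magnitude at least $3\tau/4$, so the right side contains a term of magnitude at least $\tau/2$. Hence some pair in $\mathcal{A}_u\times\mathcal{A}_v$ satisfies $e$. Labeling each $v\in\cV_0$ independently and uniformly from $\mathcal{A}_v$ satisfies an expected fraction at least $\zeta$ of the edges, a contradiction.
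\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:core}}

\begin{proof}
Set
\[
\lambda=\eta/4,\qquad L=\lceil12/\lambda^2\rceil,\qquad\omega=2^L\lambda,\qquad\tau=\lambda^2/2,\qquad\delta=\lambda^4/\omega^4 .
\]
Take a label cover instance with the parameters of Lemma \ref{lem:decode}, and put $m=4^{LR}$. All these numbers depend on $\eta$ only.

\emph{Construction.} For each $v\in\cV$, each level $h\in[L]$ and each $y\in[4^h]^R$, create $m4^{h-hR}$ coordinates of type $(v,h,y)$. Each pair $(v,h)$ thus has $m4^h$ coordinates, over which $y$ is uniformly distributed. Let $p$ be the total number of coordinates, and let $k=mL|\cV|<p$. At level $h$ write $\chi_i(y)=1\{y_i=1\}-4^{-h}$. For uniform $y$ the $\chi_i$ are independent, and
\[
\EE\chi_i=0,\qquad\EE\chi_i^4\le\EE\chi_i^2=4^{-h}(1-4^{-h}).
\]
Define a linear map $\cG:\RR^{\cV\times[R]}\to\RR^p$ by letting $\cG a$ equal $\sum_ia_v(i)\chi_i(y)$ on coordinates of type $(v,h,y)$. Then
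\begin{equation}\label{eq:iso}
\|\cG a\|^2=m\Lambda\|a\|^2,\qquad\Lambda=\sum_{h=1}^L(1-4^{-h})\ge L/2\ge1 .
\end{equation}
Let $P$ project onto $\cG\cH$. It is rational and computable in polynomial time. By \eqref{eq:iso}, $P\preceq\cG\cG\trans/(m\Lambda)$. Each row of $\cG$ has squared norm at most $R$, so $P_{xx}\le R/m\le4^{-L}\le\eta$.

\emph{Yes instances.} Let $\varphi$ satisfy all edges, and let $a_v$ be the $\varphi(v)$th unit vector. Then $a\in\cH$. Let $f$ equal $1\{y_{\varphi(v)}=1\}$ on coordinates of type $(v,h,y)$. It has $m$ ones for each pair $(v,h)$, hence $k$ in total. Since $f-\cG a$ equals $4^{-h}$ at level $h$,
\[
\|f-Pf\|^2\le\|f-\cG a\|^2=m|\cV|\sum_{h=1}^L4^{-h}\le\frac{k}{3L}\le\eta k .
\]

\emph{A bound across levels.} For $c\in\RR^R$ let $\psi_h(c)=4^h\,\EE\{\sum_ic_i\chi_i(y)-\lambda\}_+$, with $y$ uniform on $[4^h]^R$. We claim that
\begin{equation}\label{eq:levels}
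\sum_{h=1}^L\psi_h(c)\le\frac{6\|c\|^2}{\lambda}+\frac{L\|c\|_4^4}{\lambda^3}\,1\{\|c\|\le\omega\}.
\end{equation}
Note that the first term does not grow with $L$. To prove the claim, assume $s=\|c\|>0$. The sum $\sum_ic_i\chi_i$ has second moment at most $4^{-h}s^2$ and fourth moment at most $3\cdot4^{-2h}s^4+4^{-h}\|c\|_4^4$. The inequalities $(z-\lambda)_+\le|z|$ and $(z-\lambda)_+\le z^4/\lambda^3$ give, respectively,
\[
\psi_h(c)\le2^hs\qquad\text{and}\qquad\psi_h(c)\le\lambda^{-3}\bigl(3\cdot4^{-h}s^4+\|c\|_4^4\bigr).
\]
Use the first bound when $2^h\le s/\lambda$. These levels contribute at most $2s^2/\lambda$. Use the second bound on the remaining levels, over which $\sum4^{-h}\le(4/3)\lambda^2/s^2$. They contribute at most $4s^2/\lambda+L\|c\|_4^4/\lambda^3$, and there are none if $s>\omega$. This proves \eqref{eq:levels}.

\emph{No instances.} Let $f\in[0,1]^p$ with $\sum_xf_x\le k$, and write $g=Pf=\cG a$ with $a\in\cH$. Since $\|g\|^2\le\|f\|^2\le k$, \eqref{eq:iso} gives $\|a\|^2\le2|\cV|$. A vertex with $\|a_v\|_\infty<\tau$ has $\|a_v\|_4^4\le\tau^2\|a_v\|^2$. Hence, by Lemma \ref{lem:decode},
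\[
\sum_{v:\|a_v\|\le\omega}\|a_v\|_4^4\le(2\tau^2+\delta\omega^4)|\cV|\le2\lambda^4|\cV| .
\]
Each coordinate satisfies $f_xg_x\le\lambda f_x+(g_x-\lambda)_+$. Summing and applying \eqref{eq:levels},
\[
\|Pf\|^2=\langle f,g\rangle\le\lambda k+m\sum_v\sum_h\psi_h(a_v)\le k\Bigl(\lambda+\frac{12}{\lambda L}+2\lambda\Bigr)\le\eta k.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:hard}}

\begin{proof}
Decreasing $\kappa$ slightly, we may assume that $\sqrt\kappa$ is rational. Let $(P,k)$ be an instance of Theorem \ref{thm:core} for a small rational $\eta$. One can construct in polynomial time a list $z_1,\ldots,z_J\in\{\pm1\}^p$, with $J=O(p^2)$, such that any four coordinates of a uniformly chosen member are independent uniform signs \citep{ABI}. Let $D_j=\mathrm{diag}(z_j)$, $J_x=J$ and $r_x=p-k$, and define
\[
\Pi=\mathrm{diag}(D_1PD_1,\ldots,D_JPD_J),\qquad X=I-(1-\kappa^{-1/2})\Pi,\qquad M=(z_1\trans,\ldots,z_J\trans)\trans .
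\]
Since $\Pi$ is an orthogonal projection, $X\trans X$ is block diagonal with eigenvalues in $\{1,1/\kappa\}$. Put $\beta=\sqrt{Jk}$ and introduce the norm $\nu(Z)=\|(I-\Pi)Z\|+\sqrt{3\eta}\,\|\Pi Z\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:nu}
\nu(Z)\le\sqrt{1+3\eta\kappa}\,\|XZ\| .
\end{equation}

In a Yes instance with binary vector $f$, let $C_0$ have the blocks $z_j-D_jf$. They all vanish on the support of $f$, so $C_0\in\Omega$. Moreover $\|M-C_0\|=\beta$ and $\|(I-\Pi)(M-C_0)\|^2=J\|f-Pf\|^2\le\eta\beta^2$. Therefore
\begin{equation}\label{eq:yes}
\|X(M-C_0)\|^2\le(\kappa^{-1}+\eta)\beta^2,\qquad\nu(M-C_0)\le3\sqrt\eta\,\beta .
\end{equation}

In a No instance, take any $C\in\Omega$. There is an orthogonal projection $Q$ of rank $k$ that annihilates all blocks of $C$. Let $W$ have the blocks $Qz_j$. Then $\langle W,C\rangle=0$ and
\[
\langle W,M\rangle=\|W\|^2=\sum_jz_j\trans Qz_j=\beta^2 .
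\]
Let $z$ be a uniformly chosen member of the list, and $D=\mathrm{diag}(z)$. We have $DQz=f+\xi$, where $f_x=Q_{xx}$ and $\xi_x=z_x\sum_{x'\ne x}Q_{xx'}z_{x'}$. Here $f\in[0,1]^p$ and $\sum_xf_x=k$. Four-wise independence gives
\[
\EE\xi_x=0,\qquad\EE\xi_x^2=\sum_{x'\ne x}Q_{xx'}^2,\qquad\EE\xi_x\xi_{x'}=Q_{xx'}^2\quad(x\ne x').
\]
Since $|P_{xx'}|\le(P_{xx}P_{x'x'})^{1/2}\le\eta$ and $\|Q\|^2=k$,
\[
J^{-1}\|\Pi W\|^2=\EE\|PDQz\|^2=\|Pf\|^2+\sum_{x}\sum_{x'\ne x}(P_{xx}+P_{xx'})Q_{xx'}^2\le3\eta k .
\]
Splitting $\beta^2=\langle W,M-C\rangle$ along $I-\Pi$ and $\Pi$ now gives $\beta^2\le\beta\,\nu(M-C)$. That is,
\begin{equation}\label{eq:no}
\nu(M-C)\ge\beta\qquad\text{for all }C\in\Omega .
\end{equation}

Take $Y=XM$ and $b=(\kappa^{-1}+\eta)\beta^2$. By \eqref{eq:nu}--\eqref{eq:no}, the minimum of $\SSE$ is at most $b$ in a Yes instance and at least $\beta^2/(1+3\eta\kappa)$ in a No instance. The ratio is $\kappa/\{(1+\eta\kappa)(1+3\eta\kappa)\}$, which exceeds $\alpha$ for small $\eta$.
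\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:pred}}

\begin{proof}
(i) Let $\cP$ project onto the column space of $X$, so that $F=XC_0+\cP E$. The matrix $[F]_r-XC_0$ has rank at most $2r$ and operator norm at most $d_{r+1}(F)+d_1(\cP E)\le2d_1(\cP E)$. Theorem \ref{thm:upper} and the triangle inequality give
\[
\|X\wh C-XC_0\|\le(1+\sqrt{\kappa+2})\,\|[F]_r-XC_0\|\le(1+\sqrt{\kappa+2})\sqrt{8r}\,d_1(\cP E).
\]
The Gaussian bound $\PP\{d_1(\cP E)>\sigma(\sqrt N+\sqrt q+u)\}\le e^{-u^2/2}$ \citep{DS}, with $u=\theta\sqrt{N+q}$, yields the first claim. For a scalar response $[F]_1=F$, and the same argument gives $\|X\wh C-XC_0\|\le(1+\sqrt\kappa)\|\cP E\|$. The second claim follows from $\PP\{\|\cP E\|>\sigma(\sqrt N+u)\}\le e^{-u^2/2}$.

(ii) Suppose that such an estimator exists. We may again assume that $\sqrt\kappa$ is rational. Choose rational $\eta,\epsilon\in(0,1/2)$ so small that
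\begin{equation}\label{eq:choice}
3\sqrt\eta+\frac{\sqrt{(1+\eta\kappa)(1+3\eta\kappa)}}{1-2\epsilon}\sqrt{\frac{K}{\kappa\theta^2}}<1 .
\end{equation}
Build $X$, $M$ and $\beta$ as in the preceding proof. Put $u=\theta\sqrt{N+1}$ and choose a rational $\sigma$ with
\[
(1-2\epsilon)\sigma u\le\beta\sqrt{\kappa^{-1}+\eta}\le(1-\epsilon)\sigma u .
\]
Run the estimator on $Y\sim N(XM,\sigma^2I)$, and answer Yes if $\nu(M-\wh C)<\beta$. This inequality can be checked in polynomial time. By \eqref{eq:no}, it never holds in a No instance.

In a Yes instance, let $C_0$ be as in \eqref{eq:yes}. Write $\PP_0$ and $\PP_1$ for the laws with means $XC_0$ and $XM$, including the internal randomness of the estimator. Let $\mathcal{F}$ be the event $\|X\wh C-XC_0\|>\sqrt K\sigma u/\theta$. By \eqref{eq:guar}, $\PP_0(\mathcal{F})\le e^{-u^2/2}$. Under $\PP_1$ the log-likelihood ratio $\log(d\PP_1/d\PP_0)$ is $N(w^2/2,w^2)$, where $w=\|X(M-C_0)\|/\sigma\le(1-\epsilon)u$. Splitting according to whether it exceeds $(1-\epsilon)u^2/2$ gives
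\[
\PP_1(\mathcal{F})\le e^{(1-\epsilon)u^2/2}\,\PP_0(\mathcal{F})+\PP\{N(0,1)>\epsilon u/2\}\le e^{-\epsilon u^2/2}+e^{-\epsilon^2u^2/8}.
\]
This is below $1/4$ once $N$ exceeds a constant, and smaller instances can be solved by enumeration. Outside $\mathcal{F}$, \eqref{eq:nu}, \eqref{eq:yes} and \eqref{eq:choice} give
\[
\nu(M-\wh C)\le3\sqrt\eta\,\beta+\sqrt{1+3\eta\kappa}\,\sqrt K\sigma u/\theta<\beta .
\]
The digits of $Y$ that the estimator reads can be sampled in polynomial time within total variation distance $1/10$. We thus answer Yes with probability above $1/2$, and Theorem \ref{thm:core} implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection*{B: Additional Proofs}

\subsubsection*{Proof of Proposition \ref{prop:one}}

\begin{proof}
Given triples from $[m]$, it is NP-hard to decide whether some $v\in\{\pm1\}^m$ has $v_i+v_j+v_l=-1$ on every triple. This is monotone one-in-three satisfiability \citep{GJ}. Let $p=J_x=m+1$, and view $C$ as a square matrix $Z$ indexed by $0,\ldots,m$. Write $GC=g$ for the linear system
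\[
Z_{ii}=1\ \ (0\le i\le m),\qquad Z_{i0}-Z_{0i}=0\ \ (i\in[m]),\qquad Z_{i0}+Z_{j0}+Z_{l0}=-1\ \ \text{on each triple}.
\]
Suppose that $C\in\Omega$ and $\|GC-g\|\le0.1$. Then $Z_{i0}Z_{0i}=Z_{00}Z_{ii}\in[0.9^2,1.1^2]$ and $|Z_{i0}-Z_{0i}|\le0.1$, so $|Z_{i0}|\in[0.8,1.2]$. The signs $v_i$ of the $Z_{i0}$ satisfy $|v_i+v_j+v_l+1|\le0.7$ on each triple, and hence form a solution. Conversely, a solution $v$ gives the matrix $(1,v\trans)\trans(1,v\trans)$, and so some $C_0\in\Omega$ with $GC_0=g$ and $\|C_0\|=p$.

For rational $\rho\in(0,1)$, take $X=(G\trans,\rho I)\trans$ and $\sigma=2\rho p$. Then $\kappa\le(\|G\|^2+1)/\rho^2$. Run the estimator on $Y=(g\trans,0)\trans+E$, and answer Yes if $\|G\wh C-g\|\le0.1$. If a solution exists, the mean of $Y$ is at distance $\sigma/2$ from $XC_0$, so the two Gaussian laws are within total variation distance $1/5$. With probability at least $3/10$,
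\[
\|G\wh C-g\|^2\le\|X\wh C-XC_0\|^2\le4p^2n^a(\|G\|^2+1)\rho^{2\epsilon}.
\]
This is below $0.01$ for a suitable inverse-polynomial $\rho$. Sampling as before and repeating gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:subset}}

\begin{proof}
Scale so that $\kappa^{-1}I\preceq X\trans X\preceq I$. If $\wh c$ keeps the $s$ largest entries of the least squares vector $\wt c$, then $\ell(\wh c)\le\|\wt c-\wh c\|^2\le\|\wt c-c\|^2\le\kappa\,\ell(c)$ for every $s$-sparse $c$.

For hardness, assume that $\sqrt\kappa$ is rational and take $(P,k)$ from Theorem \ref{thm:core}. Put $X=I-(1-\kappa^{-1/2})P$, $Y=X\mathbf{1}$ and $s=p-k$. In a Yes instance, $c=\mathbf{1}-f$ has $\SSE(c)\le(\kappa^{-1}+\eta)k$. In a No instance, let $c$ be $s$-sparse and let $f$ indicate $k$ of its zeros. Then $k=\langle f,\mathbf{1}-c\rangle\le\|X^{-1}f\|\,\|Y-Xc\|$ and $\|X^{-1}f\|^2\le(1+\eta\kappa)k$. Hence $\SSE(c)\ge k/(1+\eta\kappa)$. The ratio $\kappa/(1+\eta\kappa)^2$ tends to $\kappa$ as $\eta\to0$.
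\end{proof}

\end{document}
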